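\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Asymptotic Minimaxity of Horseshoe-type Priors, with Posterior Concentration and Bayes Optimality Under Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh and Chakrabarti bounded the risk of the posterior mean of a sparse normal mean vector under a broad class of global-local priors, and concluded that horseshoe-type priors attain the minimax risk with the exact constant. We give a one-page proof of this theorem for their whole class. One application of Jensen's inequality handles the non-zero means, and the integral of an exact derivative handles the zero means. No concentration inequality for the shrinkage coefficient is needed. The resulting bound is non-asymptotic and improves the original bound for the zero means by a logarithmic factor. The same lemmas give brief proofs of their theorems on posterior spread, posterior contraction and asymptotic Bayes optimality under sparsity (ABOS), including the empirical Bayes version.

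\medskip\noindent
\emph{Keywords:} minimaxity, horseshoe, global-local priors, Jensen's inequality, posterior concentration, ABOS.
\end{abstract}

\section{Introduction}

Many high-dimensional problems ask for the recovery of a few signals hidden among a large number of null effects. A two-groups prior expresses this structure through an atom at zero. One-group priors such as the horseshoe of \citet{CPS} use instead a scale mixture of normals, in which a small global scale $\tau$ suppresses noise and heavy-tailed local scales protect signals. It is natural to ask whether anything is lost by giving up the atom.

For estimation, \citet{PKV} proved that the horseshoe posterior mean attains the minimax rate. For testing, \citet{DG} and \citet{GTGC} proved that the rules induced by such priors come within a constant factor of the Bayes Oracle. \citet{GC15,GC17} obtained the exact constants in both problems for a family which they called horseshoe-type. Our main subject is their minimaxity theorem, that is, Theorem 3.1 and its consequence (3.6) in \citet{GC15}.

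Later work has extended that theorem in several directions. General conditions for the minimax rate are in \citet{PSS}, and sharp constants for posterior contraction are in \citet{Song}. \citet{QG} obtained exact minimaxity for further priors, and \citet{Wak} did so with a global scale learned from the data. For smooth local densities with a prescribed tail expansion, \citet{Han} found the exact asymptotic risk at zero and higher-order terms of the maximal risk. Where they apply, those expansions are finer than our bounds. Our aim is a simple proof under the original assumptions.

The original proof starts from a moment inequality and a concentration inequality of \citet{GTGC} for the shrinkage coefficient $\kappa$. It splits a posterior integral, estimates one piece through two changes of variables, truncates the risk integrals, and finally removes four auxiliary parameters by a limiting argument. We replace these steps by two observations. Let $m$ be the marginal density of an observation, $\phi$ the standard normal density, $B=m/\phi$, and $T_\tau$ the posterior mean. Then
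\[
\exp\Big\{\frac{x^2-\zeta^2}{2}\,E(\kappa\mid x)\Big\}\le\frac{m(\zeta)}{m(x)}
\qquad\text{and}\qquad
T_\tau^2\,\phi=(\phi B')\Big(-\frac1B\Big)'.
\]
The first is Jensen's inequality. For $\zeta$ at the natural threshold, its right side is at most a power of $x$, which gives $|T_\tau(x)-x|\le\zeta+O(1)$. In the second, $\phi B'$ is bounded by the prior mean of $1-\kappa$, and the other factor integrates exactly.

Several ingredients are borrowed. The separation of zero and non-zero means and the choice of threshold follow \citet{PKV} and \citet{GC15}. A uniform bound on $|T_\tau(x)-x|$ is the bounded shrinkage property of \citet{JS}. \citet{JZ} used Jensen's inequality to bound the score of a normal location mixture in terms of its log-density, and our first observation is a two-point variant of that idea for scale mixtures. The identity $T_\tau=B'/B$ is Tweedie's formula \citep{Rob}. All of these are proved below in the form needed. Beyond textbook facts, we quote only the two benchmarks \eqref{minimax} and \eqref{oracle}, neither of which concerns shrinkage priors.

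Section 2 sets out the model and the priors. Section 3 states the main theorem and the results on posterior concentration, Section 4 treats multiple testing, and Section 5 is a discussion. The proofs are collected in the Appendix, which begins with the complete proof of the main theorem.

\subsection*{Notations and Conventions}
The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. We write $f\lesssim g$ if $f\le Ag$ for a constant $A$ that depends only on the prior of the local scales, and $f\gtrsim g$ for the reverse relation. For positive sequences, $f_n\asymp g_n$ means that $f_n/g_n$ stays away from $0$ and $\infty$, and $f_n\sim g_n$ means that $f_n/g_n\to1$. A plain $E$ is a prior expectation, $E(\cdot\mid x)$ is a posterior expectation, and $E_{\theta_0}$ or $E_\mu$ is an expectation over data with the indicated true mean.

\section{The Sparse Normal Means Model and a Class of One-Group Priors}

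We observe $X\sim N_n(\theta_0,I_n)$, where $\theta_0$ belongs to the set $l_0[q]$ of vectors with at most $q$ non-zero entries. If $q=q_n\to\infty$ and $q_n=o(n)$, then by \citet{DJHS},
\begin{equation}\label{minimax}
\inf_{\hat\theta}\sup_{\theta_0\in l_0[q_n]}E_{\theta_0}\|\hat\theta-\theta_0\|^2\sim2q_n\log(n/q_n).
\end{equation}
Under the prior the coordinates are independent, $\theta_i\mid\lambda_i^2\sim N(0,\tau^2\lambda_i^2)$, and $\lambda_i^2$ has density
\[
\pi(t)=Kt^{-a-1}L(t),\qquad t>0.
\]
The following assumption is in force throughout.

\begin{assumption}\label{prior}
We have $0<a<1$, and there are positive constants $M,c_0,t_0$ such that $L(t)\le M$ for all $t>0$ and $L(t)\ge c_0$ for all $t\ge t_0$.
\end{assumption}

\citet{GC15} require in addition that $L$ be slowly varying and, in their minimaxity theorem, that $a\ge1/2$. The \emph{horseshoe-type} priors are those with $a=1/2$. The horseshoe itself has $L(t)=t/(1+t)$.

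Consider a single coordinate and put $\kappa=1/(1+\tau^2\lambda^2)$. Given $\kappa$, the observation is $N(0,1/\kappa)$. Its marginal density and Bayes' formula are therefore
\begin{equation}\label{bayes}
m(x)=E\big[\sqrt\kappa\,\phi(\sqrt\kappa\,x)\big],\qquad
E(f(\kappa)\mid x)=\frac{E\big[f(\kappa)\sqrt\kappa\,\phi(\sqrt\kappa\,x)\big]}{m(x)}.
\end{equation}
Since $\theta\mid(x,\kappa)\sim N((1-\kappa)x,1-\kappa)$, the posterior mean is
\[
T_\tau(x)=x\,w_\tau(x),\qquad\text{where } w_\tau(x)=E(1-\kappa\mid x).
\]
The estimator $T_\tau(X)$ applies this function to each coordinate. We write
\[
\eps=\tau^{2a},\qquad \zeta=\zeta_\tau=\sqrt{2\log(1/\eps)}.
\]
We call $\tau\in(0,1)$ \emph{small} if $\tau^2t_0\le1$, $\zeta\ge2$ and $E\sqrt\kappa\ge1/2$. Every $\tau$ close enough to zero is small, because $\kappa\uparrow1$ as $\tau\downarrow0$.

\section{Exact Asymptotic Minimaxity and Posterior Contraction}

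Our main result is the following risk bound.

\begin{thm}\label{main}
There is a constant $A$, depending only on $\pi$, such that for all small $\tau$ and all integers $0\le q\le n$,
\begin{equation}\label{risk}
\sup_{\theta_0\in l_0[q]}E_{\theta_0}\|T_\tau(X)-\theta_0\|^2
\le q\Big(\sqrt{2\log(1/\tau^{2a})}+A\Big)^2+A(n-q)\tau^{2a}.
\end{equation}
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

Theorem 3.1 of \citet{GC15} bounds the same risk by a multiple of $q\zeta^2+(n-q)\eps\zeta$, so it follows from \eqref{risk}. The exact constant can also be read off directly.

\begin{cor}\label{exact}
Let $q_n\to\infty$, $q_n=o(n)$ and $1/2\le a<1$. Suppose that
\begin{equation}\label{scales}
\tau\asymp(q_n/n)^\alpha\ \text{ for some }\alpha\ge1,
\qquad\text{or}\qquad
\tau\asymp(q_n/n)\sqrt{\log(n/q_n)},
\end{equation}
and set $\alpha=1$ in the second case. Then
\[
1+o(1)\le\frac{\sup_{\theta_0\in l_0[q_n]}E_{\theta_0}\|T_\tau(X)-\theta_0\|^2}{2q_n\log(n/q_n)}\le2a\alpha+o(1).
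\]
In particular, for a horseshoe-type prior and $\alpha=1$, the posterior mean is asymptotically minimax with the exact constant.
\end{cor}
\begin{proof}
The lower bound is \eqref{minimax}. For the upper bound, insert $\log(1/\eps)\sim2a\alpha\log(n/q_n)$ and $n\eps\le n\tau=o(q_n\log(n/q_n))$ in \eqref{risk}.
\end{proof}

\begin{remark}
The factor $\zeta$ saved in \eqref{risk} matters for the second choice in \eqref{scales}. With $a=1/2$, the term $(n-q_n)\eps\zeta$ is then of order $q_n\log(n/q_n)$. So the bound for the zero means in \citet{GC15} does not by itself give the exact constant asserted at that scale, whereas \eqref{risk} does. The bound \eqref{risk} also gives exact minimaxity for every $a\in(0,1)$ when $\tau^{2a}\asymp q_n/n$, in agreement with the calibration found by \citet{Han}.
\end{remark}

We turn to the spread of the posterior. The next theorem contains Theorems 3.2 and 3.4 of \citet{GC15}. It has $q\zeta$ in place of their $q\zeta^2$, and its lower bound does not require $L$ to be monotone.

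\begin{thm}\label{spread}
Let $1/2\le a<1$, let $\tau$ be small, and let $\theta_0\in l_0[q]$. Then
\[
E_{\theta_0}\sum_{i=1}^n\Var(\theta_i\mid X_i)\lesssim q\zeta+(n-q)\eps\zeta.
\]
If $a=1/2$, the left side is also $\gtrsim(n-q)\eps\zeta$.
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

Their Theorem 3.3 now follows in the usual way.

\begin{cor}
Under the conditions of Corollary \ref{exact}, for every $M_n\to\infty$ the posterior $\Pi(\cdot\mid X)$ satisfies
\[
\sup_{\theta_0\in l_0[q_n]}E_{\theta_0}\Pi\big(\|\theta-\theta_0\|^2>M_nq_n\log(n/q_n)\,\big|\,X\big)\to0.
\]
The same holds with $\|\theta-T_\tau(X)\|$ in place of $\|\theta-\theta_0\|$.
\end{cor}
\begin{proof}
Under \eqref{scales}, the upper bounds in Theorems \ref{main} and \ref{spread} are $O(q_n\log(n/q_n))$. Apply Markov's inequality.
\end{proof}

\section{Asymptotic Bayes Optimality of the Induced Tests}

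In this section the data follow a two-groups model. Independently for each $i$, the hypothesis $H_{0i}$ is true with probability $1-p$, in which case $X_i\sim N(0,1)$. Otherwise $X_i\sim N(0,1+\psi^2)$. A procedure with type I and type II error probabilities $t_{1i}$ and $t_{2i}$ has Bayes risk
\[
R=\sum_{i=1}^n\{(1-p)t_{1i}+p\,t_{2i}\}.
\]

\begin{assumption}\label{asymp}
As $n\to\infty$, we have $p\to0$, $\psi^2\to\infty$ and $2\log(1/p)/\psi^2\to C\in(0,\infty)$.
\end{assumption}

This is the scheme of \citet{BCFG} for equal losses. They write the last condition in the equivalent form $\psi^{-2}\log\{\psi^2(1-p)^2/p^2\}\to C$, and show that the smallest possible Bayes risk satisfies
\begin{equation}\label{oracle}
R_{\mathrm{Opt}}\sim np\,\big(2\Phi(\sqrt C)-1\big).
\end{equation}
A procedure is ABOS if $R/R_{\mathrm{Opt}}\to1$. Following \citet{CPS}, the test induced by a one-group prior rejects $H_{0i}$ when $w_\tau(X_i)>1/2$. If $p$ is unknown, one may plug in the estimate of \citet{PKV},
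\begin{equation}\label{tauhat}
\hat\tau=\max\Big\{\frac1n,\frac{N}{c_2n}\Big\},\qquad N=\#\{j:X_j^2>c_1\log n\},
\end{equation}
where $c_1\ge2$ and $c_2\ge1$ are fixed.

\subsection{Bounds on the Rejection Region}

Both kinds of error are controlled by placing the induced test between two threshold tests.

\begin{thm}\label{threshold}
There is a constant $A$, depending only on $\pi$, such that for all small $\tau$ and all real $x$,
\[
|x|>\zeta_\tau+A\quad\Longrightarrow\quad w_\tau(x)>\tfrac12\quad\Longrightarrow\quad x^2>\zeta_\tau^2-A.
\]
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\subsection{Exact Asymptotic Bayes Risk}

Theorem \ref{threshold} holds pointwise in $x$ and $\tau$, so it applies equally when $\tau$ depends on the data. One argument therefore gives both Theorem 4.5 and Theorem 4.6 of \citet{GC15}.

\begin{thm}\label{abos}
Let Assumption \ref{asymp} hold and let $1/2\le a<1$. Suppose that either
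\begin{enumerate}
\item[(i)] $\tau$ is deterministic and $\tau\asymp p^\alpha$ for some $\alpha\ge1$; or
\item[(ii)] $\tau=\hat\tau$ and $p\asymp n^{-\beta}$ for some $0<\beta<1$, in which case set $\alpha=1$.
\end{enumerate}
Then the Bayes risk of the induced test satisfies
\[
\frac{R}{R_{\mathrm{Opt}}}\longrightarrow\frac{2\Phi(\sqrt{2a\alpha C})-1}{2\Phi(\sqrt C)-1}.
\]
In particular, the test is ABOS when $a=1/2$ and $\alpha=1$.
\end{thm}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\section{Discussion}

The proof of Theorem \ref{main} uses two features of the prior. The prior mean of $1-\kappa$ is $O(\eps)$, and the marginal density is at least $\eps$ times a negative power of $|x|$. These crude bounds suffice for an exact constant because $\eps$ cancels in the ratio $m(\zeta)/m(x)$ and only the logarithm of that ratio is used. Neither slow variation nor smoothness of $L$ plays a part. Lemma \ref{null} holds for every scale mixture of normals, so it may be useful for other priors. We have not treated a hyperprior on $\tau$, under which the posterior no longer factorizes over the coordinates.

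\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}

In the three lemmas, $\tau$ is small.

\begin{lem}\label{basic}
We have $E(1-\kappa)\lesssim\eps$ and $m(\zeta)\lesssim\eps$. For $x\ge1$, we have $m(x)\ge w_\tau(x)m(x)\gtrsim\eps x^{-1-2a}$.
\end{lem}
\begin{proof}
The variable $U=\tau^2\lambda^2$ has density $K\eps u^{-a-1}L(u/\tau^2)$, and $\kappa=1/(1+U)$. Hence
\[
E(1-\kappa)\le KM\eps\int_0^\infty\frac{u^{-a}}{1+u}\,du\lesssim\eps.
\]
By convexity, $e^{-\kappa\zeta^2/2}=\eps^\kappa\le\kappa\eps+1-\kappa$. So $m(\zeta)\le\eps+E(1-\kappa)\lesssim\eps$.

Let $x\ge1$. Since $L(u/\tau^2)\ge c_0$ for $u\ge1$, the event $\{x^2\le U\le2x^2\}$ has probability $\gtrsim\eps x^{-2a}$. On this event $1-\kappa\ge1/2$ and $1/3\le\kappa x^2\le1$, so that $(1-\kappa)\sqrt\kappa\,\phi(\sqrt\kappa\,x)\gtrsim1/x$. The last claim follows from \eqref{bayes}.
\end{proof}

\begin{lem}\label{jensen}
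There is a constant $D>0$, depending only on $\pi$, such that for all real $x$,
\[
(|x|-\zeta)\,E(\kappa\mid x)\le D.
\]
Consequently $|T_\tau(x)-x|=|x|\,E(\kappa\mid x)\le\zeta+D$.
\end{lem}
\begin{proof}
The claim is trivial for $|x|\le\zeta$, so by symmetry take $x>\zeta$. By Jensen's inequality, \eqref{bayes} and Lemma \ref{basic},
\[
\exp\Big\{\frac{x^2-\zeta^2}{2}\,E(\kappa\mid x)\Big\}
\le E\big(e^{\kappa(x^2-\zeta^2)/2}\,\big|\,x\big)
=\frac{m(\zeta)}{m(x)}\lesssim x^{1+2a}.
\]
Taking logarithms and using $x\ge1$, we get $(x^2-\zeta^2)E(\kappa\mid x)\le Dx$ for a constant $D$. Divide by $x+\zeta$.
\end{proof}

\begin{lem}\label{null}
The risk at a zero mean satisfies
\[
\int T_\tau(x)^2\phi(x)\,dx\le2\phi(1)\,\frac{E(1-\kappa)}{E\sqrt\kappa}\lesssim\eps.
\]
\end{lem}
\begin{proof}
Let $B(x)=m(x)/\phi(x)=E[\sqrt\kappa\,e^{(1-\kappa)x^2/2}]$. As $\kappa$ is bounded, we may differentiate under the expectation, and \eqref{bayes} gives
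\[
\phi(x)B'(x)=E\big[(1-\kappa)\,\sqrt\kappa\,x\,\phi(\sqrt\kappa\,x)\big]=T_\tau(x)m(x).
\]
Thus $T_\tau=B'/B$. Since $\max_y y\phi(y)=\phi(1)$, we also have $0\le\phi B'\le\phi(1)E(1-\kappa)$ on $[0,\infty)$. Therefore
\[
\int T_\tau^2\phi=2\int_0^\infty(\phi B')\frac{B'}{B^2}
\le2\phi(1)E(1-\kappa)\int_0^\infty\Big(-\frac1B\Big)'
\le\frac{2\phi(1)E(1-\kappa)}{B(0)}.
\]
Finally, $B(0)=E\sqrt\kappa\ge1/2$, and $E(1-\kappa)\lesssim\eps$ by Lemma \ref{basic}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma \ref{jensen} and Minkowski's inequality, every coordinate satisfies
\[
E_{\theta_0}\big(T_\tau(X_i)-\theta_{0i}\big)^2\le(\zeta+D+1)^2.
\]
Use this bound on a set of $q$ coordinates that contains the support of $\theta_0$, and use Lemma \ref{null} on the other $n-q$.
\end{proof}

The main theorem is now proved. For the remaining results, note that $B$ is even and increasing on $[0,\infty)$. So by Lemma \ref{basic}, for small $\tau$,
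\begin{equation}\label{Bbounds}
B(x)\ge\tfrac12\ \text{ for all }x,\qquad
B(x)\le\frac{m(\zeta)}{\phi(\zeta)}\lesssim1\ \text{ for }|x|\le\zeta.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{spread}}]
Conditioning on $\kappa$ gives
\[
V(x):=\Var(\theta\mid x)=w_\tau(x)+x^2\Var(\kappa\mid x)\le1+x^2.
\]
Differentiating \eqref{bayes} gives $w_\tau'(x)=x\Var(\kappa\mid x)$, so $V=T_\tau'$. For $Y\sim N(\mu,1)$, integration by parts (the identity of \citealp{Stein}) and Lemma \ref{jensen} yield
\[
E_\mu V(Y)=E_\mu[(Y-\mu)T_\tau(Y)]=1+E_\mu[(Y-\mu)(T_\tau(Y)-Y)]\le1+\zeta+D.
\]
This handles $q$ coordinates that contain the support. For each of the other $n-q$, the first equality reads
\begin{equation}\label{nullvar}
E_0V(Y)=\int x^2w_\tau(x)\phi(x)\,dx=\int\frac{x^2w_\tau(x)m(x)}{B(x)}\,dx.
\end{equation}

The prior density of $\kappa$ at $k\in(0,1)$ is at most $KM\eps\,k^{a-1}(1-k)^{-a-1}$. Using $k^{a-1/2}\le1$ and then splitting the integral at $k=1/2$, we obtain for $x\ne0$
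\[
w_\tau(x)m(x)\lesssim\eps\int_0^1(1-k)^{-a}e^{-kx^2/2}\,dk
\lesssim\eps\big(x^{-2}+e^{-x^2/4}\big)\lesssim\eps x^{-2}.
\]
By \eqref{Bbounds}, the range $|x|\le\zeta$ therefore contributes $\lesssim\eps\zeta$ to \eqref{nullvar}. The rest contributes at most $2\int_\zeta^\infty x^2\phi(x)\,dx=2\{\zeta\phi(\zeta)+1-\Phi(\zeta)\}\lesssim\eps\zeta$. This proves the upper bound.

If $a=1/2$, Lemma \ref{basic} and \eqref{Bbounds} show that the integrand in \eqref{nullvar} is $\gtrsim\eps$ on $[1,\zeta]$. This interval has length at least $\zeta/2$, which proves the lower bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{threshold}}]
If $|x|>\zeta+2D$, then $E(\kappa\mid x)<1/2$ by Lemma \ref{jensen}. This is the first implication. By \eqref{bayes}, \eqref{Bbounds} and Lemma \ref{basic},
\[
w_\tau(x)\le\frac{\phi(0)E(1-\kappa)}{\phi(x)B(x)}\lesssim\eps e^{x^2/2}=e^{(x^2-\zeta^2)/2}.
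\]
This bound, a form of the moment inequality of \citet{GTGC}, gives the second implication.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{abos}}]
We first show that, for some constant $b>1$, the event $G=\{p^\alpha/b\le\tau\le bp^\alpha\}$ satisfies $\Pr(G^c)=o(p)$. In case (i) this is immediate. In case (ii), the count $N$ in \eqref{tauhat} is binomial with parameters $n$ and
\[
s=(1-p)\Pr(Z^2>c_1\log n)+p\Pr\big((1+\psi^2)Z^2>c_1\log n\big).
\]
The first term is at most $1/n=o(p)$, and $\psi^2\asymp\log n$ by Assumption \ref{asymp}. Hence $s\asymp p$. By Chernoff's bound, $ns/2\le N\le2ns$ outside an event of probability at most $2e^{-ns/8}=o(p)$. Off that event $\hat\tau$ lies between two fixed positive multiples of $p$, as required.

Let $z=\sqrt{4a\alpha\log(1/p)}$, so that $z^2/(1+\psi^2)\to2a\alpha C$. On $G$ we have $|\zeta_\tau^2-z^2|\le4a\log b$, and $\tau$ is small once $n$ is large. By Theorem \ref{threshold}, there is a constant $A'$ such that, on $G$ and for large $n$,
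\[
|X_i|>z+A'\quad\Longrightarrow\quad H_{0i}\text{ is rejected}\quad\Longrightarrow\quad X_i^2>z^2-A'.
\]
The conditional probability of $G^c$ is at most $\Pr(G^c)/(1-p)=o(p)$ when $H_{0i}$ is true, and at most $\Pr(G^c)/p=o(1)$ when it is false. Hence, uniformly in $i$,
\[
t_{1i}\le\Pr(Z^2>z^2-A')+o(p)=O(p^{2a\alpha}/z)+o(p)=o(p),
\]
where we used Mills' inequality and $2a\alpha\ge1$. Likewise,
\[
\Pr\Big(Z^2\le\frac{z^2-A'}{1+\psi^2}\Big)-o(1)\le t_{2i}\le\Pr\Big(Z^2\le\frac{(z+A')^2}{1+\psi^2}\Big)+o(1).
\]
Both bounds tend to $2\Phi(\sqrt{2a\alpha C})-1$, and so does $R/(np)$. Comparison with \eqref{oracle} finishes the proof.
\end{proof}

\end{document}
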